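# Conjugacy for CRFs and Latent Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic bound on a log-partition function places one Gaussian underneath the likelihood. In binary logistic regression the bound comes from an identity: the likelihood is exactly a mixture of Gaussians. This article proves such an identity for every finite log-linear model, including conditional random fields with exponentially many labels, and determines how much curvature exactness costs. With $d$ binary features, such as the clique indicators of a graphical model, the mean precision of the mixture is within a factor $O(\log d)$ of the largest eigenvalue of the Hessian, and this order is optimal. With arbitrary features the factor is $\sqrt d$, up to a logarithm. Some quadratic bounds cannot be matched by any Gaussian EM algorithm without a polynomial loss. For bounded tree-width, the mixing variables can be drawn exactly in expected polynomial time, which makes CRFs and latent CRFs conditionally conjugate to Gaussian priors.

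## 1 Introduction

Majorization replaces a log-partition function by a quadratic, so that each learning step is a least-squares problem [2, 3]. Jebara and Choromanska [1] carried this approach from binary labels to conditional random fields (CRFs), graphical models and latent likelihoods. For binary labels more is known. The Pólya-Gamma identity [4] writes the likelihood as a mixture of Gaussians, and the bound of [3] is its expectation-maximization (EM) bound [5]. The identity therefore supports exact Gibbs sampling as well as optimization.

Extending it to larger sums of exponentials has been a goal since its introduction [6]. Existing constructions update one class at a time [4], alter the link function [7, 8], or replace the likelihood by a binary classification loss [9]. None represents the likelihood of a CRF. A related question of Meng [10] asks whether every majorization algorithm is an EM algorithm for suitable missing data.

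This article constructs the identity for all finite log-linear models and answers the quadratic form of that question. For graphical models with indicator features, the best uniform quadratic bound is matched by an EM bound up to a logarithm. For general features it can be impossible to come within a small power of the dimension.

Section 2 gives the identity and Section 3 applies it to CRFs. Hidden variables are added in Section 4. Section 5 adapts the mixture to local curvature, Section 6 gives lower bounds, and Section 7 lists what remains open. Full proofs are in the Supplement. Throughout, $c$ and $C$ are positive absolute constants that may change between lines, and $\|\cdot\|$ is the Euclidean or operator norm.

## 2 Partition Function Identity

Let $\Omega$ be a set of $n$ labels with weights $h(y)>0$ and features $f(y)\in\mathbb R^d$, and put

$$p(y|\theta)=\frac{h(y)e^{\theta^\top f(y)}}{Z(\theta)},\qquad Z(\theta)=\sum_y h(y)e^{\theta^\top f(y)}.$$

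A *Gaussian mixture for $Z$* is a positive measure $\nu$ on pairs $(b,P)$, with $b\in\mathbb R^d$ and $P\succeq0$, such that

$$\frac1{Z(\theta)}=\int \exp\left(b^\top\theta-\tfrac12\theta^\top P\theta\right)\nu(db,dP)\qquad\text{for all }\theta\in\mathbb R^d. \tag{1}$$

It is *spherical* if $P=\tau I$. Normalizing the integrand gives a probability law $\nu_\theta$, with expectation $\mathrm E_\theta$. When $\mathrm E_{\tilde\theta}P$ is finite, writing $\delta=\theta-\tilde\theta$,

$$\log Z(\theta)=\log Z(\tilde\theta)+\delta^\top\nabla\log Z(\tilde\theta)+\tfrac12\delta^\top(\mathrm E_{\tilde\theta}P)\delta-\mathrm{KL}(\nu_{\tilde\theta}\|\nu_\theta). \tag{2}$$

Dropping the last term gives the EM bound, which has the form studied in [1] with $\Sigma=\mathrm E_{\tilde\theta}P$. In particular, $\mathrm E_\theta P\succeq\nabla^2\log Z(\theta)$. The benchmark for any mixture is thus

$$L=\sup_\theta\|\nabla^2\log Z(\theta)\|,$$

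the smallest number for which $\Sigma=LI$ gives a valid bound at every expansion point.

Translating $f$ only shifts $b$, so assume $f(y^*)=0$ for some label $y^*$. Let $\mathcal M$ be the convex hull of $f(\Omega)$ and let $D$ bound its diameter. For a *level* $s>0$, set $a=1/(2s)$ and

$$V(x)=\log\sum_y h(y)e^{x^\top f(y)-\frac a2\|f(y)\|^2},\qquad \hat p(y|x)=h(y)e^{x^\top f(y)-\frac a2\|f(y)\|^2-V(x)}.$$

The construction rests on one observation. The function $\mathcal N(x;\theta,aI)e^{V(x)}$ integrates to $Z(\theta)$, so $1/Z(\theta)$ is the mean of $e^{-V}$ under the corresponding density. That density has the Langevin diffusion

$$dx=(a\nabla V(x)-x)\,dt+\left(\theta\,dt+\sqrt{2a}\,dB\right),$$

which involves $\theta$ only as the drift of its noise. The likelihood of a stretch of noise is Gaussian in $\theta$. If the diffusion forgets its starting point quickly, a short stretch nearly determines $e^{-V}$. A rejection step removes both the remaining memory and the discretization error.

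With $C_0$ a sufficiently large absolute constant, define

$$T=2\log(5+5D^2/s),\quad Q=d+D^2/s,\quad N=\lceil C_0T^3Q^4\rceil,\quad \eta=T/N,\quad \rho=1-\eta .$$

A *path* is a sequence $u=(u_0,\dots,u_N)$ in $\mathbb R^d$. The algorithm has three ingredients.

**Gaussian paths.** Let $\Gamma_\theta$ be the density of the stationary chain

$$u_0\sim\mathcal N(\theta,aI),\qquad u_i\,|\,u_{i-1}\sim\mathcal N\big(\theta+\rho(u_{i-1}-\theta),\,(1-\rho^2)aI\big).$$

Expanding the squares gives $\Gamma_\theta(u)=\Gamma_0(u)\exp(b_s(u)^\top\theta-\frac12\tau_s\|\theta\|^2)$, where

$$b_s(u)=2s\Big(u_0+\frac1{1+\rho}\sum_{i=1}^N(u_i-\rho u_{i-1})\Big),\qquad \tau_s=2s\Big(1+\frac T{1+\rho}\Big).$$

**Drift.** For a label $y$, define the path $x=X_y(u)$ recursively by

$$m_0=f(y),\qquad x_i=u_i+am_i,\qquad m_{i+1}=\rho m_i+\tfrac12(1-\rho^2)\mu_i, \tag{3}$$

with $\mu_0=0$ and $\mu_i=\nabla V(x_i)$ for $i\ge1$. The same recursion recovers $u$ from $x$. Also set

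$$W(x)=\tfrac12\sum_{i=1}^{N-1}\nabla V(x_i)^\top(x_{i+1}-x_{i-1}).$$

**Weights.** Call a path $v$ *safe* if $\nabla^2V\preceq sI$ on $\mathrm{conv}(v_0,\dots,v_N)+a\mathcal M$. Fix a measurable test, not involving $\theta$, that only safe paths pass. Put

$$\delta_i=\|v_i-v_{i-1}\|+\eta aD,\qquad \mathrm{err}(v)=D(\delta_1+\delta_N)+sD\sum_{i=1}^N\delta_i^3 .$$

If $v$ passes and $\mathrm{err}(v)\le\frac1{10}$, let $g(v)=\exp(-V(x^*_N)-\frac15)$, where $x^*=X_{y^*}(v)$. Otherwise let $g(v)=0$.

---

**Algorithm 1** SampleMixture

Input: $\theta$ and levels $s_1,s_2,\dots$ that do not depend on $\theta$. Start with $b=0$ and $\tau=0$.

For $j=1,2,\dots$, run the following trial at level $s=s_j$.

1. Draw $u\sim\Gamma_\theta$. Let $x$ be $X_{y^*}(u)$ in reverse order.
2. Draw $y\sim\hat p(\cdot|x_0)$ and set $v=X_y^{-1}(x)$.
3. Add $\tau_s$ to $\tau$.
4. With probability $\alpha=g(v)e^{V(x_0)+W(x)}$, add $b_s(v)$ to $b$ and stop. Otherwise add $b_s(u)$ to $b$.

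Output: $(b,\tau)$.

---

**Theorem 1** *Suppose $\nabla^2V\preceq sI$ everywhere. Take all levels equal to $s$ and let every path pass the test. There is a spherical Gaussian mixture $\nu$ for $Z$ such that, for every $\theta$, Algorithm 1 outputs an exact draw from $\nu_\theta$. The expected number of trials is at most $2$, and $\mathrm E_\theta\tau\le4s(1+T)$.*

**Proof 1 (Sketch; details in the Supplement)** *A rejected $u$ has density $\Gamma_\theta(u)$ times a function free of $\theta$. By time reversal, an accepted $v$ has density $Z(\theta)g(v)\Gamma_\theta(v)$. The whole record therefore has density $Z(\theta)$ times a Gaussian function of $\theta$. Its total mass is one, which is Equation 1.*

A trial uses one label draw and $O(N)$ evaluations of $V$ and $\nabla V$. The number of labels enters only through the cost of these operations. The next theorem identifies admissible levels.

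**Theorem 2** *Every model with $L>0$ has a spherical Gaussian mixture with*

$$\sup_\theta\mathrm E_\theta\tau\le C\min\left\{D^2,\;L\sqrt d\,\log(2+D^2/L)\right\}.$$

*If the features are binary, meaning $f(y)\in\{0,1\}^d$ before translation, there is one with*

$$L\le\sup_\theta\mathrm E_\theta\tau\le CL\log(2d).$$

For example, take the spanning trees of an undirected graph with edge indicators as features. Edges are negatively correlated and their number is fixed, so each row of the covariance has absolute sum at most $1/2$. Hence $\mathrm E_\theta\tau=O(\log d)$, although $n$ may be exponentially large.

Several ingredients are classical. Gaussian smoothing of a discrete model is the Hubbard–Stratonovich transform [11], and [12] exploits the resulting log-concavity. Averaging $e^{-V}$ is the harmonic mean identity [13]. The time-reversal formula is of the kind in [14], and running a chain backward before checking that it forgets follows Fill [15]. Absorbing Gaussian parameter noise without bias recalls the penalty method [16], and rejected trials serve as latent variables in [17]. The contribution here is Equation 1 with precision controlled by the Hessian.

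## 3 Conditional Random Fields and Log-Linear Models

Suppose there are $t$ training examples. Example $j$ has its own model, an observed label $y_j$, and natural parameter $A_jw$. The matrix $A_j$ encodes the input and $w$ is shared. In a CRF, $f_j$ lists the clique indicators and $A_jw$ lists the clique log-potentials. The features $f_j$ are thus binary even when the inputs are real.

Given a prior $\pi_0$, the posterior is $\pi(w)\propto\pi_0(w)\prod_jp_j(y_j|A_jw)$. Substituting Equation 1 for each partition function gives a joint law with marginal $\pi$. Algorithm 2 alternates between its two conditionals.

---

**Algorithm 2** ConjugateGibbs

Repeat:

1. For $j=1,\dots,t$, draw $(b_j,\tau_j)$ from Algorithm 1 at $A_jw$.
2. Draw $w$ from the law proportional to
$$\pi_0(w)\exp\sum_j\left((f_j(y_j)+b_j)^\top A_jw-\tfrac12\tau_j\|A_jw\|^2\right).$$

---

Step 2 is Bayesian weighted linear regression. Updates designed for that problem, including those for Gaussian process, state-space and spike-and-slab priors, apply to CRFs with no approximation. The mean precision controls convergence.

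**Theorem 3** *Let $\pi_0(w)\propto e^{-t\lambda\|w\|^2/2}$ on a convex set $\Lambda$ with nonempty interior, where $\lambda>0$. Suppose $\mathrm E_{A_jw}\tau_j\le\bar\tau$ for all $j$ and all $w\in\Lambda$. Then the inverse spectral gap of Algorithm 2 is at most*

$$1+\frac{2\bar\tau}{\lambda}\Big\|\frac1t\sum_jA_j^\top A_j\Big\|.$$

The dependence on the design and prior is the one known for binary labels [18]. The theorem counts sweeps and makes no claim to improve on the gradient counts of general log-concave samplers such as [19].

## 4 Latent Conditional Likelihood

Suppose each label is a pair $(y,m)$ and $m$ is hidden. Applying Equation 1 to the partition function over pairs gives

$$p(y|\theta)=\sum_m h(y,m)\int\exp\left((f(y,m)+b)^\top\theta-\tfrac12\tau\|\theta\|^2\right)\nu(db,d\tau).$$

Given $\theta$ and $y$, the variable $m$ has its usual posterior and $(b,\tau)$ independently has law $\nu_\theta$. The precision bounds of Theorem 2 are unchanged. Algorithm 2 stays exact once Step 1 also draws each $m_j$, though Theorem 3 need not hold.

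In [1] the numerator and denominator of this likelihood are bounded by separate arguments. Here both bounds come from a single E-step on $(m,b,\tau)$.

## 5 Graphical Models for Large $n$

After translation, each binary feature takes values in $\{0,1\}$ or in $\{0,-1\}$. Hence $\|f(y)\|^2=\varsigma^\top f(y)$ for a fixed sign vector $\varsigma$, and

$$V(x)=\log Z(x-a\varsigma/2). \tag{4}$$

The junction tree algorithm therefore computes $V$ and $\nabla V$ and samples $\hat p$. For bounded tree-width, Algorithm 1 runs in expected polynomial time, counting real operations and Gaussian draws at unit cost.

The global quantity $L$ can be pessimistic, since some parameters correlate the whole graph. Doubling the level after each rejection gives a single mixture that follows the local curvature. Let $\chi$ be a measurable, locally bounded function with

$$\|\nabla^2\log Z(x+z)\|\le\chi(x)\qquad\text{whenever }\|z\|_\infty\le\tfrac12 .$$

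Use the levels $s_j=2^{j-1}C_1\log(2d)$, for a large absolute constant $C_1$. A path $v$ passes at level $s$ if $\chi(v_0)\le s$ and $\|v_i-v_0\|_\infty\le\frac14$ for all $i$.

**Theorem 4** *For binary features, this version of Algorithm 1 samples a spherical Gaussian mixture for $Z$ exactly. At every $\theta$,*

$$\mathrm E_\theta\tau\le C\Big(\log(2d)+\sup_{\|z\|_\infty\le1/8}\chi(\theta+z)\Big)\log(2d).$$

For the smallest choice of $\chi$, the supremum is at most the largest Hessian norm within $\ell_\infty$-distance one of $\theta$. The identity holds for any graph, tractable or not. Running the algorithm requires a computable $\chi$.

Consider a chain CRF with pair indicators as features and log-potentials $\theta_i(k,l)$. Define its interaction strength by

$$B(\theta)=\max_{i,k,k',l,l'}\big[\theta_i(k,l)+\theta_i(k',l')-\theta_i(k,l')-\theta_i(k',l)\big].$$

Unary potentials do not affect $B$.

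**Corollary 1** *A chain CRF has a Gaussian mixture, exactly samplable in expected polynomial time, with $\mathrm E_\theta\tau\le C(e^{B(\theta)}+\log 2d)\log 2d$ for every $\theta$.*

The precision is polylogarithmic in the chain length and the alphabet size. By comparison, the junction tree bound of [1] adds the children's matrices once per clique configuration, so its curvature can grow geometrically along a chain.

## 6 Lower Bounds for Large $d$

The following bounds apply to all Gaussian mixtures, whether or not they are spherical or efficiently samplable.

**Theorem 5** *For infinitely many $d$, there are models with $L\le C$ and $D^2\le Cd$ of each of the following kinds.*

*(a) The features are binary, and every Gaussian mixture has $\sup_\theta\mathrm E_\theta\|P\|\ge c\log d$.*

*(b) The features lie in $\{-1,0,1\}^d$, and every Gaussian mixture has $\sup_\theta\mathrm E_\theta\|P\|\ge c\sqrt d$.*

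*(c) Every Gaussian mixture has $\sup_\theta\|\mathrm E_\theta P\|\ge c\,d^{1/45}$.*

Measured by $\mathrm E_\theta\|P\|$, Theorem 2 is thus sharp for binary features, and sharp up to a logarithm in general. Part (c) concerns the smaller quantity $\|\mathrm E_\theta P\|$, which is the curvature of the EM bound itself. That model has a quadratic bound of constant curvature everywhere, yet every Gaussian choice of missing data has polynomially larger curvature somewhere.

## 7 Discussion

Every finite log-linear likelihood is an exact Gaussian mixture, and for graphical models exactness costs only a logarithmic factor in curvature. The results are theoretical: the path length $N$ is a large polynomial and has not been optimized. Two questions remain open. The first is whether non-spherical mixtures achieve $\|\mathrm E_\theta P\|\le CL$ for all binary features, as Pólya-Gamma variables do for independent ones. The second is the correct exponent in Theorem 5(c), which lies between $1/45$ and $1/2$.

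# Supplementary Material

## Supplement for Section 2

**Proof of Equation 2** With $S=b-P\tilde\theta$,

$$\frac{d\nu_\theta}{d\nu_{\tilde\theta}}=\frac{Z(\theta)}{Z(\tilde\theta)}\exp\left(\delta^\top S-\tfrac12\delta^\top P\delta\right).$$

This is integrable for both $\delta$ and $-\delta$, and $P$ is integrable, so $S$ is integrable. Taking the mean of the logarithm gives Equation 2 with linear term $-\delta^\top\mathrm E_{\tilde\theta}S$. The divergence is minimized at $\delta=0$, which forces $-\mathrm E_{\tilde\theta}S=\nabla\log Z(\tilde\theta)$. ∎

We record three facts about Equation 3. First, $m_i$ depends only on earlier points of the path, so $X_y$ is a bijection with unit Jacobian. Second, $0$ and $\nabla V(x)$ belong to $\mathcal M$, so $\|\nabla V\|\le D$. Third, $m_{i+1}=(1-\eta)m_i+\eta\frac{1+\rho}2\mu_i$ is a convex combination of points of $\mathcal M$. Therefore

$$m_i\in\mathcal M,\qquad\|m_{i+1}-m_i\|\le\eta D. \tag{5}$$

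**Lemma 1** *If $g(v)>0$, then for every $y$ the path $x=X_y(v)$ satisfies $e^{-2/5}\le g(v)e^{V(x_0)+W(x)}\le1$. In particular, $\alpha$ is always a probability.*

**Proof of Lemma 1** Both $x$ and $x^*=X_{y^*}(v)$ lie in the convex set $\mathrm{conv}(v)+a\mathcal M$, on which $0\preceq\nabla^2V\preceq sI$. Since $sa=\frac12$, we have $\|\mu_i-\mu_i^*\|\le\frac12\|m_i-m_i^*\|$. Hence

$$\|m_{i+1}-m^*_{i+1}\|\le(1-\eta/2)\|m_i-m_i^*\|,$$

and consequently

$$|V(x_N)-V(x_N^*)|\le aD^2e^{-T/2}\le\tfrac1{10}.$$

On the same set, the third derivative of $V$ in a direction $z$ is the third central moment of $z^\top f$ under $\hat p$. Its absolute value is at most $D\|z\|\cdot s\|z\|^2$. By Equation 5, $\|x_i-x_{i-1}\|\le\delta_i$. The error bound for the trapezoid rule gives

$$\left|V(x_i)-V(x_{i-1})-\tfrac12\big(\nabla V(x_{i-1})+\nabla V(x_i)\big)^\top(x_i-x_{i-1})\right|\le\tfrac1{12}sD\delta_i^3 .$$

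The trapezoid terms sum to $W(x)$ plus two boundary terms of total size at most $\frac12D(\delta_1+\delta_N)$. Thus

$$|V(x_0)+W(x)-V(x_N)|\le\mathrm{err}(v)\le\tfrac1{10}.$$

Together these bounds give $|V(x_0)+W(x)-V(x_N^*)|\le\frac15$, which is the claim. ∎

**Lemma 2** *In one trial, the sub-probability density of an accepted path $v$ is $Z(\theta)g(v)\Gamma_\theta(v)$.*

**Proof of Lemma 2** Put $\sigma^2=(1-\rho^2)a$. If $u\sim\Gamma_\theta$, then $x=X_y(u)$ is the Markov chain

$$x_0\sim\mathcal N(\theta+af(y),aI),\qquad x_{i+1}\,|\,x_i\sim\mathcal N\left(\theta+\rho(x_i-\theta)+\tfrac12\sigma^2\mu_i,\ \sigma^2I\right).$$

Let $\Pi_\theta$ be its density when $y=y^*$. Changing $y$ changes only the initial law, so

$$\Gamma_\theta(X_y^{-1}(x))=\Pi_\theta(x)\exp\left((x_0-\theta)^\top f(y)-\tfrac a2\|f(y)\|^2\right). \tag{6}$$

Expanding the transition densities and using $\mu_0=0$,

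$$\Pi_\theta(x)=\Gamma_\theta(x)\exp\sum_{i=1}^{N-1}\left[\tfrac12\mu_i^\top\big(x_{i+1}-\theta-\rho(x_i-\theta)\big)-\tfrac18\sigma^2\|\mu_i\|^2\right].$$

Let $\overleftarrow x$ be the reversed path. Reversal preserves $\Gamma_\theta$, and its only effect on the sum is to replace $x_{i+1}$ by $x_{i-1}$. Hence

$$\Pi_\theta(x)=\Pi_\theta(\overleftarrow x)e^{W(x)}. \tag{7}$$

In the trial, $(x,y)$ has density $\Pi_\theta(\overleftarrow x)\hat p(y|x_0)$. Multiply by $\alpha$ and change variables from $x$ to $v$. By Equation 7 and then Equation 6, an accepted pair $(v,y)$ has density

$$g(v)\,\Pi_\theta(x)\,h(y)e^{x_0^\top f(y)-\frac a2\|f(y)\|^2}=g(v)\,\Gamma_\theta(v)\,h(y)e^{\theta^\top f(y)}.$$

Summing over $y$ proves the lemma. ∎

**Lemma 3** *If $v$ fails the test with probability at most $\frac1{20}$, the trial accepts with probability at least $\frac35$.*

**Proof of Lemma 3** Applying Equation 5 to both maps used in the trial gives

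$$v_i-u_{N-i}\in a(\mathcal M-\mathcal M),\qquad \delta_i\le\|u_{N-i+1}-u_{N-i}\|+3\eta aD. \tag{8}$$

Each increment of $u$ has law $\mathcal N(0,(\eta/s)I)$, so $(\mathrm E\delta_i^3)^{1/3}\le C\sqrt{\eta Q/s}$. Using $D\le\sqrt{sQ}$ and $N\eta=T$,

$$\mathrm E\,\mathrm{err}(v)\le CTQ^2\sqrt\eta\le C/\sqrt{C_0}.$$

Choose $C_0$ to make this at most $\frac1{200}$. Then $\mathrm{err}(v)>\frac1{10}$ with probability at most $\frac1{20}$. By Lemma 1, the acceptance probability is at least $\frac9{10}e^{-2/5}>\frac35$. ∎

**Lemma 4** *If Algorithm 1 stops almost surely for every $\theta$, its output has law $\nu_\theta$ for a single spherical Gaussian mixture $\nu$.*

**Proof of Lemma 4** Once $u$ is drawn, a trial makes no further use of $\theta$. A rejected path in trial $j$ thus has density $r_j(u)\Gamma^j_\theta(u)$, with $r_j\ge0$ free of $\theta$. By Lemma 2, the record $(J,u^1,\dots,u^{J-1},v)$ of a run that stops at trial $J$ has density

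$$Z(\theta)\,e^{b^\top\theta-\frac12\tau\|\theta\|^2}\Big[g_J(v)\Gamma_0^J(v)\prod_{j<J}r_j(u^j)\Gamma_0^j(u^j)\Big].$$

The bracket defines a positive measure on records that does not depend on $\theta$. Let $\nu$ be its image under the map from records to $(b,\tau)$. The displayed density has total mass one, which gives Equation 1 and identifies the output law. ∎

**Proof of Theorem 1** All paths are safe, so each trial accepts with probability at least $\frac35$ by Lemma 3. Lemma 4 applies, and each trial adds $\tau_s\le2s(1+T)$ to $\tau$. ∎

**Proof of Theorem 2** It suffices to find levels to which Theorem 1 applies. The level $s=D^2$ always works, since $\nabla^2V$ is a covariance matrix of $f$.

For binary features, Equation 4 allows $s=L$. Some coordinate is nonconstant and can be tilted to have variance $\frac14$, so $L\ge\frac14$. With $D^2=d$ this gives $T\le C\log2d$. The lower bound follows from Equation 2.

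For general features we show that $s=3L\sqrt d$ works. Given $x$, let $\theta$ minimize $a\log Z(\theta)+\frac12\|\theta-x\|^2$. Then $x=\theta+a\mu$ with $\mu=\nabla\log Z(\theta)$. Writing $p=p(\cdot|\theta)$,

$$\hat p(y|x)\propto p(y)e^{-\frac a2\|f(y)-\mu\|^2}.$$

By Jensen's inequality the normalizer is at least $e^{-aLd/2}$. Hence $\mathrm{KL}(\hat p\|p)\le aLd/2$.

For a unit vector $z$, put $Y=z^\top(f-\mu)$. The Hessian bound gives $\mathrm E_pe^{rY}\le e^{Lr^2/2}$ for all real $r$. Averaging over $r\sim\mathcal N(0,1/(2L))$ yields $\mathrm E_pe^{Y^2/4L}\le\sqrt2$. The variational inequality for relative entropy now gives

$$z^\top\nabla^2V(x)z\le\mathrm E_{\hat p}Y^2\le4L\left(\tfrac12aLd+\log\sqrt2\right)\le\frac{L^2d}s+2L\le s. \qquad∎$$

## Supplement for Section 3

**Proof of Theorem 3** Let $\nu_w$ be the joint law of the mixing variables given $w$, and put $K=\bar\tau\|\sum_jA_j^\top A_j\|$. Equation 2 and the convexity of $\log Z$ give

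$$\int(\sqrt{d\nu_w}-\sqrt{d\nu_{w'}})^2\le\mathrm{KL}(\nu_w\|\nu_{w'})\le\tfrac K2\|w-w'\|^2 .$$

Let $\psi$ be a bounded function of the mixing variables and let $\phi(w)=\mathrm E[\psi|w]$. Then

$$\phi(w')-\phi(w)=\int(\psi-\phi(w))\,(\sqrt{d\nu_{w'}}+\sqrt{d\nu_w})\,(\sqrt{d\nu_{w'}}-\sqrt{d\nu_w}).$$

By Cauchy–Schwarz, $\phi$ is Lipschitz. Letting $w'\to w$ gives $\|\nabla\phi\|^2\le2K\,\mathrm{Var}(\psi|w)$ almost everywhere.

The posterior is $t\lambda$-strongly log-concave, so $\mathrm{Var}\,\phi\le(t\lambda)^{-1}\mathrm E\|\nabla\phi\|^2$ by [20]. Therefore

$$\mathrm{Var}\,\phi\le\frac{2K}{t\lambda}(\mathrm{Var}\,\psi-\mathrm{Var}\,\phi).$$

On centered functions, the operator $\psi\mapsto\phi$ thus has squared norm at most $2K/(t\lambda+2K)$. The Gibbs transition operator is this operator composed with its adjoint [21], which proves the claim. ∎

## Supplement for Section 5

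**Proof of Theorem 4** Take $C_1$ large enough that $a\le\frac1{16}$ at every level. If $v$ passes and $x\in\mathrm{conv}(v)+a\mathcal M$, then

$$\|x-a\varsigma/2-v_0\|_\infty\le\tfrac14+\tfrac a2\le\tfrac12 .$$

By Equation 4, $v$ is safe, so the test is valid.

With $D^2=d$, all levels have $T\le C\log2d$ and $N\le Cd^4\log^32d$. Each $u_i$ has law $\mathcal N(\theta,aI)$. For large $C_1$, a union bound gives

$$\Pr\left(\max_i\|u_i-\theta\|_\infty>\tfrac1{16}\right)\le2d(N+1)e^{-s/256}\le\tfrac1{20}.$$

Outside this event, Equation 8 gives $\|v_i-\theta\|_\infty\le\frac18$ for all $i$.

Let $\chi^+$ be the supremum in the theorem and let $j_0$ be the first index with $s_{j_0}\ge\chi^+$. By Lemma 3, every trial from $j_0$ onward accepts with probability at least $\frac35$. Lemma 4 applies, and

$$\mathrm E_\theta\tau\le C\log(2d)\,s_{j_0}\Big(2+\sum_{i\ge1}2^i(2/5)^i\Big).$$

The series converges and $s_{j_0}\le\max(s_1,2\chi^+)$. ∎

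**Proof of Corollary 1** Under $\theta$, the labels form a Markov chain with transitions $M_i(k,l)\propto e^{\theta_i(k,l)}\beta_i(l)$, where $\beta_i$ is the backward message. By the definition of $B=B(\theta)$, we have $M_i(k,l)\ge e^{-B}M_i(k',l)$ for all $k,k',l$. Each transition therefore shrinks the oscillation of a function by a factor of at most $1-e^{-B}$.

Write $z^\top f$, up to a constant, as $\sum_i\phi_i$ with $\phi_i=z_i(y_i,y_{i+1})$. Since $|\phi_i|\le\|z_i\|$, for $j>i$ we get

$$|\mathrm{Cov}(\phi_i,\phi_j)|\le\|z_i\|\|z_j\|(1-e^{-B})^{j-i-1}.$$

Summing gives $\|\nabla^2\log Z(\theta)\|\le1+2e^B$. The function $B$ is $4$-Lipschitz in $\ell_\infty$, and the Hessian norm never exceeds $d$. Apply Theorem 4 with $\chi(x)=\min\{d,3e^{B(x)+2}\}$. The expected number of trials is $O(\log 2d)$. ∎

## Supplement for Section 6

**Proof of Theorem 5(a)** Take $\Omega=\{0,1\}^d$, $f(y)=y$ and $h=1$. Translating and rescaling, which changes precisions by a factor of four, we may assume $1/Z(\theta)=\prod_i(\pi\cosh\theta_i)^{-1}$. This is a probability density. Under it,

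$$S=\frac1d\sum_i\cos(\omega\theta_i)$$

has mean $\operatorname{sech}(\pi\omega/2)$ and variance at most $1/d$.

Suppose $\mathrm E_\theta\|P\|\le\kappa$ everywhere. By Markov's inequality, the components with $\|P\|\le2\kappa$ carry at least half of the density. Conditional on these components, the mean of $S$ is at least $\operatorname{sech}(\pi\omega/2)-2/\sqrt d$.

Each such component is a Gaussian whose coordinates have variance at least $1/(2\kappa)$. So the same mean is at most $e^{-\omega^2/4\kappa}$. Choose $\omega=(\log d)/(2\pi)$. For $d\ge81$,

$$e^{-\omega^2/4\kappa}\ge d^{-1/4}-2d^{-1/2}\ge d^{-1/2}.$$

Hence $\kappa\ge(\log d)/(8\pi^2)$. ∎

The other two parts use the fact that mixtures of wide Gaussians are almost convex along the heat flow.

**Lemma 5** *Let $F$ be a positive mixture of functions $\exp(b^\top x-\frac12x^\top Px)$ on $\mathbb R^k$ with $P\preceq\tau I$, where $\tau>0$ and $P$ need not be positive semidefinite. Put $\Psi(r)=\mathrm EF(\sqrt r\,G)$, with $G$ standard Gaussian, and $\omega=\tau\sqrt{k/2+1}$. If $0<\Delta\le r$ and $\omega\Delta<\pi/2$, then*

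$$\tfrac12\big(\Psi(r-\Delta)+\Psi(r+\Delta)\big)\ge\cos(\omega\Delta)\,\Psi(r).$$

**Proof of Lemma 5** The function $\exp(\frac12x^\top(\tau I-P)x)$ is a Gaussian moment generating function. Each component is thus a mixture of components with $P=\tau I$, and by linearity we may take $F=\mathcal N(\cdot\,;x_0,I/\tau)$.

With $v=r+1/\tau$, we have $\log\Psi=-\frac k2\log(2\pi v)-\|x_0\|^2/(2v)$. Writing $\ell=(\log\Psi)'$ and differentiating,

$$\frac{\Psi''}\Psi=\ell^2-\frac{2\ell}v-\frac k{2v^2}\ge-\frac{k/2+1}{v^2}\ge-\omega^2 .$$

The function $R(x)=\frac12(\Psi(r-x)+\Psi(r+x))$ therefore satisfies $R'(0)=0$ and $R''+\omega^2R\ge0$. The claim follows from

$$R(\Delta)=R(0)\cos\omega\Delta+\int_0^\Delta\frac{\sin\omega(\Delta-x)}\omega\,(R''+\omega^2R)(x)\,dx. \qquad∎$$

**Proof of Theorem 5(b)** Take $Z=3+e^S$ with $S=\sum_i\log\cosh\theta_i$. The features are $0$ and the points of $\{\pm1\}^d$. Since $\nabla^2S\preceq I$ and $\|\nabla S\|^2\le2S$, the Hessian of $\log Z$ has norm at most $1+6Se^{-S}\le4$.

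Suppose $\mathrm E_\theta\|P\|\le\kappa$ everywhere. Let $F$ be the part of Equation 1 with $\|P\|\le200\kappa$. Then $0.995/Z\le F\le1/Z$. With $\Delta=2\log2/d$, the law of large numbers gives

$$\mathrm E\,\frac1{Z(\sqrt{j\Delta}\,G)}\to\frac1{3+2^j},\qquad j=0,1,2.$$

Apply Lemma 5 with $\tau=200\kappa$ and $r=\Delta$. Either $\omega\Delta\ge\pi/2$, or

$$\tfrac12\left(\tfrac14+\tfrac17\right)+o(1)\ge0.199\cos\omega\Delta .$$

The left side tends to $11/56<0.197$. In both cases $\omega\Delta\ge c$ for large $d$, that is, $\kappa\ge c\sqrt d$. ∎

**Proof of Theorem 5(c)** A component with small trace can still be very precise in a few directions. We embed an example like (b) in $k$ bilinear forms, so that every combination of the forms involves a constant fraction of all coordinates.

Let $k\to\infty$ and set $\kappa=k^{1/5}$. Choose $m\in[k^9,2k^9]$ and vectors $H_1,\dots,H_m\in\{\pm m^{-1/2}\}^k$ so that the signs of a uniformly chosen $H_i$ are unbiased and four-wise independent. This is done by repeating the standard sample space of size $O(k^4)$. Then $\sum_iH_iH_i^\top=I$. By the Paley–Zygmund inequality, for each unit vector $z$,

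$$|H_i^\top z|\ge\frac1{2\sqrt m}\quad\text{for at least } m/6 \text{ indices } i. \tag{9}$$

Let $d=2m$, write $\theta=(\xi,\zeta)$ with $\xi,\zeta\in\mathbb R^m$, and put $q(\theta)=\sum_iH_i\xi_i\zeta_i$.

*Step 1: the model.* Attach $50$ independent $\pm1$ spins to each coordinate of $\theta$, and take their sum as that coordinate's feature. With uniform weights of total mass one, the partition function is $Z_0=\prod_i\cosh^{50}\theta_i$. Write $\mathrm E^0_\theta$ for expectation in this model. Products of distinct spins provide a bounded unbiased estimator of any fixed polynomial of degree at most $50$ in each of $\tanh\xi_i$ and $\tanh\zeta_i$.

Let $A$ be the Taylor polynomial of $\operatorname{artanh}$ of degree $25$, and set

$$\psi_i=A(\tanh\xi_i)A(\tanh\zeta_i),\qquad\tilde q=\sum_iH_i\psi_i .$$

Let $e_i$ and $e_i'$ be the estimators of $\psi_i$ and $\psi_i^2$. Fix a constant $U\ge1$ with $U\ge e_i^2-e_i'$ always. With independent standard Gaussians $G_i$, the variables

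$$Y_i=e_i+(U-e_i^2+e_i')^{1/2}G_i$$

are independent, with mean $\psi_i$, variance exactly $U$, and uniformly bounded third absolute moments. Define a positive function of the spins, not involving $\theta$, by

$$\phi=2^{k/2}\,\mathrm E_G\exp\Big(-\frac1{2U}\Big\|\sum_iH_iY_i\Big\|^2\Big).$$

Our model multiplies the uniform weights by $1+\phi$. Thus $Z=Z_0(1+\mathrm E^0_\theta\phi)$ and $D^2\le Cd$.

With $z\sim\mathcal N(0,I_k)$, the Gaussian Fourier formula gives

$$\mathrm E^0_\theta\phi=2^{k/2}\,\mathrm E_z\prod_i\mathrm E\exp\big(\mathrm i\,H_i^\top z\,Y_i/\sqrt U\big).$$

For $\|z\|\le3\sqrt k$ we have $\max_i|H_i^\top z|\le3k/\sqrt m$. Expanding each characteristic function to second order, the product is

$$\exp\left(\mathrm i\,z^\top\tilde q/\sqrt U-\tfrac12\|z\|^2+O(k^2/\sqrt m)\right).$$

The remaining $z$ have probability at most $(9e^{-8})^{k/2}=o(2^{-k/2})$. Integrating, uniformly in $\theta$,

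$$Z/Z_0=1+e^{-\|\tilde q\|^2/4U}+o(1). \tag{10}$$

In particular, $Z_0\le Z\le3Z_0$ for large $k$. Under $p(\cdot|\theta)$, the vector $f-\nabla\log Z_0(\theta)$ therefore has moment generating function at most $3e^{25\|z\|^2}$. This bounds its second moments in every direction, so $L\le C$.

*Step 2: three averages.* Let $\gamma=\mathcal N(0,I_d/\kappa)$ and $\Delta=4U\log2/k$. On $\mathbb R^k$, let $n_0$ be the density of $\mathcal N(0,I/\kappa^2)$ and let $n_j$ be that of $\mathcal N(0,j\Delta I)$, for $j=1,2,3$. For large $k$, the ratios $w_j=n_j/n_0$ are bounded by $e^{O(k\log k)}$. Call a mass *negligible* if it is at most $e^{-ck^3}$. Removing negligible mass changes an integral of $w_j$ by $o(1)$. We claim that

$$\mathrm E_\gamma\left[w_j(q)\,Z_0/Z\right]\to\frac1{1+2^{-j}}. \tag{11}$$

Under $\gamma$, the errors $\epsilon_i=\psi_i-\xi_i\zeta_i$ are independent and symmetric, with

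$$|\epsilon_i|\le C|\xi_i\zeta_i|\min\{1,|\xi_i|^{25}+|\zeta_i|^{25}\}.$$

Thus $\mathrm E|\epsilon_i|^l\le k^{-5}C^l\,l!$ for all integers $l\ge2$. By Bernstein's inequality, every coordinate of $\tilde q-q$ is at most $1/k$ in absolute value outside a negligible event. Outside that event we may replace $\tilde q$ by $q$ in Equation 10.

Given $\xi$, the vector $q$ has law $\mathcal N(0,\Xi/\kappa^2)$, where $\Xi=\kappa\sum_i\xi_i^2H_iH_i^\top$. By Bernstein's inequality again, all entries of $\Xi-I$ are at most $k^{-3}$ in absolute value outside a negligible event. Then $\|\Xi-I\|\le k^{-2}$, and the ratio of the conditional density of $q$ to $n_0$ at a point $x$ is

$$\exp O\left(1/k+\kappa^2\|x\|^2/k^2\right).$$

This ratio tends to one in $L^1(n_j)$. Under $n_j$, the quantity $\|x\|^2/4U$ tends in probability to $j\log2$. Equation 11 follows.

*Step 3: the bilinear forms stay spread out.* Suppose that a mixture has $\|\mathrm E_\theta P\|\le\kappa$ for all $\theta$. Keep the components with $\operatorname{tr}P\le100d\kappa$, multiply them by $Z_0$, and call the result $F$. By Markov's inequality,

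$$0.99\,Z_0/Z\le F\le Z_0/Z\le1. \tag{12}$$

Since $Z_0$ is a positive sum of exponentials, the measure $F\gamma$ is a mixture of Gaussian laws, of total mass at most one. Their precision matrices $P'=P+\kappa I$ have trace at most $202m\kappa$.

Fix one such law and put $\lambda_0=24\cdot202\,\kappa$. Let $R_\xi$ and $R_\zeta$ project onto the eigenspaces of the diagonal blocks $P'_{\xi\xi}$ and $P'_{\zeta\zeta}$ with eigenvalues at most $\lambda_0$. Each range has codimension at most $m/24$, and

$$\mathrm{Cov}(\xi)\succeq R_\xi/\lambda_0,\qquad\mathrm{Cov}(\zeta|\xi)\succeq R_\zeta/\lambda_0 .$$

For a unit vector $z$, let $D_z=\operatorname{diag}(H_i^\top z)$. Given $\xi$, the vector $q$ is Gaussian, and

$$\mathrm{Var}(z^\top q\,|\,\xi)\ge\|R_\zeta D_z\xi\|^2/\lambda_0 .$$

Consider the vectors $x$ that are supported on the indices in Equation 9 and satisfy $R_\xi x=x$ and $R_\zeta D_zx=D_zx$. They form a subspace of dimension at least $m/12$, on which $\|R_\zeta D_zx\|\ge\|x\|/(2\sqrt m)$.

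We can write $\xi=\xi'+G/\sqrt{\lambda_0}$, where $G$ is standard Gaussian on this subspace and independent of $\xi'$. Shifting a centered Gaussian cannot increase the probability of a centered ball (Anderson's inequality). Therefore

$$\Pr\left(\|R_\zeta D_z\xi\|\le\frac1{10\sqrt{\lambda_0}}\right)\le\Pr\left(\|G\|^2\le m/25\right)\le e^{-cm}.$$

The map $z\mapsto R_\zeta D_z\xi$ is $\|\xi\|_\infty$-Lipschitz. Take a net of the unit sphere with mesh $1/(20k^2\sqrt{\lambda_0})$ and size $e^{O(k\log k)}$. A union bound shows that, except with probability $e^{-cm}$, either $\|\xi\|_\infty>k^2$ or

$$\mathrm{Cov}(q|\xi)\succeq I/(400\lambda_0^2). \tag{13}$$

From each component, remove the values of $\xi$ for which Equation 13 fails. Since $F\gamma\le\gamma$ and $\gamma(\|\xi\|_\infty>k^2)$ is negligible, the total removed mass is negligible. The image under $q$ of what remains has a density $\tilde F$ that is a mixture of Gaussians with precision at most $400\lambda_0^2I$.

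*Step 4: the contradiction.* Dividing by $n_0$ only lowers precisions, so Lemma 5 applies to $\tilde F/n_0$ with $\tau=400\lambda_0^2=O(\kappa^2)$. For this function,

$$\Psi(j\Delta)=\int w_j\tilde F=\mathrm E_\gamma[w_j(q)F]+o(1),\qquad \omega\Delta=O(\kappa^2/\sqrt k)\to0 .$$

Take $r=2\Delta$ in the lemma and use Equations 11 and 12. In the limit,

$$\frac79=\frac12\left(\frac23+\frac89\right)\ge0.99\cdot\frac45,$$

which is false. For large $k$, every mixture therefore has $\sup_\theta\|\mathrm E_\theta P\|>k^{1/5}\ge c\,d^{1/45}$. ∎
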